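# Size after forgetting from cyclic single-head formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn formula is single-head if no variable is the head of two clauses. Minimizing such a formula after forgetting was known to be polynomial if it is acyclic and new variables are forbidden, and NP-hard if they are allowed. The remaining case, cyclic formulae without new variables, is proved NP-complete, and its approximability is shown to be that of the directed feedback vertex set problem. A polynomial-time $\alpha$-approximation for that problem yields a polynomial-time forgetting algorithm for single-head formulae whose output is at most $\alpha+O(\sqrt\alpha)$ times as large as the smallest CNF formula expressing forgetting. The converse reduction loses a factor $1+o(1)$. Ratios are functions of the size $m$ of the largest strongly connected component of the formula; in particular, $O(\log m\log\log m)$ is achieved. The output is Horn but not always single-head, which is unavoidable for any sublinear ratio.

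## 1 Introduction

Forgetting variables from a formula produces another formula that has the same consequences on the remaining variables. Many formulae do, and their sizes may be far apart. When the purpose is to save memory or to expose the relations among the remaining variables, a small one is wanted.

Liberatore [Lib20] identified a class of Horn formulae where forgetting takes polynomial time: the single-head formulae. He then studied how small the result can be made. If the formula is also acyclic, a smallest result can be found in polynomial time [HK95, Lib20]. If new variables may be introduced, the problem is NP-hard. He left open the case of cyclic formulae without new variables, expecting it to be NP-hard.

It is, but hardness alone does not tell how close to the minimum a polynomial algorithm can get. The known results on Horn minimization do not tell either. On $n$ variables, the number of literals can be approximated within $\binom n2$ [HK93] and the number of clauses within $(1/4+\delta)n$ [BCM26]. Both are hard to approximate within $2^{\log^{1-o(1)}n}$ [BG14]. A logarithmic ratio is known for key Horn formulae, where every body entails all variables [BBC+22]. Single-head formulae need not be of this kind.

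The answer depends on a graph problem. A feedback vertex set of a directed graph is a set of vertices that meets all its cycles. In a single-head formula, finding a smallest set of variables that entails all others amounts to finding a smallest feedback vertex set. This is one obstacle to minimization. There is a second: when many bodies are equivalent, the clauses that make them so can be arranged in many ways, and a good arrangement cannot be found one clause at a time [Lib20]. The main result of this article is that the second obstacle only adds a lower-order term to the approximation ratio.

The contributions, in the order they are presented, are as follows.

First, single-head minimization without new variables is NP-complete, and is at least as hard to approximate as feedback vertex set. This holds whether or not the result has to be single-head. Insisting on a single-head result may cost a linear factor in size. These facts are in Section 3.

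Second, an algorithm for single-head definite Horn formulae turns feedback vertex sets within a factor $\alpha$ of the minimum into an equivalent formula within $\alpha+O(\sqrt\alpha)$ of the minimum. It is described in Section 4.

Third, the algorithm is extended to negative clauses and combined with forgetting. This gives the main result, Theorem 5 in Section 5.

All proofs are in Appendix A.

## 2 Preliminaries

Formulae are sets of non-tautological clauses. Tautologies produced by a construction are discarded. The size $\|F\|$ of a formula is its number of literal occurrences.

A definite Horn clause is written $P\to x$, where the set of variables $P$ is its body and $x$ is its head. A negative clause is written $P\to\bot$. For a set of variables $S$, the notation $P\to S$ stands for all clauses $P\to x$ with $x\in S$. A Horn formula is *single-head* if no two of its definite clauses have the same head. Its negative clauses are unrestricted.

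The *graph* of $F$ has an arc from $u$ to $x$ whenever $u\in P$ and $P\to x$ is a definite clause of $F$. The number of vertices of its largest strongly connected component is denoted by $m(F)$. The acyclic formulae are those with $m(F)\le1$.

A formula *expresses forgetting* $X$ from $F$ if it only contains variables of $Var(F)\setminus X$ and has the same consequences as $F$ on these variables. The least size of such a formula is $\mathrm{opt}(F,X)$. The least size of a formula equivalent to $F$ is $\mathrm{opt}(F)$. Both minima range over all CNF formulae. In [Lib20] every remaining variable has to occur in the result, in a tautology if necessary. That convention adds at most two to the ratio of the algorithm below.

Models are identified with their sets of true variables. If $F$ is definite Horn, $\mathrm{cl}_F(S)$ is the set obtained from $S$ by forward chaining. It is the least model of $F$ containing $S$. Therefore, $F\models S\to x$ if and only if $x\in\mathrm{cl}_F(S)$.

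Every clause entailed by a Horn formula contains an entailed Horn clause, which is definite if the formula is. As a result, a formula equivalent to a given (definite) Horn formula can be made (definite) Horn in polynomial time by deleting literals.

A set function $g$ is *submodular* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$. Three known results are used.

- A rational submodular function that can be evaluated in polynomial time can be minimized in polynomial time. This also holds under constraints of the forms "$u$ is in the set" and "if $u$ is in the set, so is $v$" [GLS88, Chapter 10].
- Deciding whether a directed graph has a feedback vertex set of a given size is NP-complete [Kar72].
- On directed graphs of $n$ vertices, a feedback vertex set within $O(\log n\log\log n)$ of the minimum can be found in polynomial time [Sey95, ENSS98].

Approximation ratios are nondecreasing functions of value at least one.

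## 3 Single-head minimization

In the single-head case, forgetting and minimizing can be done one after the other [Lib20]. The first step does not enlarge the components of the graph.

**Lemma 1.** *Given a single-head Horn formula $F$ and a set $X$, a single-head Horn formula $F'$ that expresses forgetting $X$ from $F$ and satisfies $m(F')\le m(F)$ can be computed in polynomial time.*

Since $\mathrm{opt}(F,X)=\mathrm{opt}(F')$, only minimization remains. Its link to cycles is the following.

**Lemma 2.** *Let $F$ be a single-head definite Horn formula over variables $V$, and let $K\subseteq V$. Then $\mathrm{cl}_F(K)=V$ if and only if $K$ is a feedback vertex set of the graph of $F$ and contains all variables of $V$ that are not heads.*

A clause whose body is all of $V$ can therefore be shortened to a feedback vertex set, and no further. Many such clauses make this choice dominate the size of the formula. The idea comes from database theory, where smallest keys were proved hard by Lucchesi and Osborn [LO78] and were used by Maier [Mai80] to prove the hardness of shortest covers.

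**Theorem 1.** *Given a single-head definite Horn formula and an integer $k$, deciding whether an equivalent formula of size at most $k$ exists is NP-complete. The same holds if that formula has to be single-head.*

The reduction preserves approximation almost exactly.

**Theorem 2.** *If either variant of the problem in Theorem 1 has a polynomial-time approximation algorithm of ratio $\beta(m(F))$, then feedback vertex set on directed graphs of $n$ vertices has one of ratio $(1+1/n)\beta(n)$.*

The two variants have different optima. An example in [Lib20] has size 22 in single-head form and size 20 otherwise. The gap grows when the example is scaled. Let $B=\{b_1,\dots,b_k\}$ and $C=\{c_1,\dots,c_k\}$, and let $F_k$ comprise $a\to B$, $B\to C$ and $C\to a$.

**Lemma 3.** *Formula $F_k$ satisfies $\mathrm{opt}(F_k)\le6k+2$. Every single-head formula equivalent to it has size at least $k(k+1)$.*

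Every method with single-head output is therefore off by a factor linear in the number of variables on some inputs. This includes the forgetting algorithm of [Lib20]. The algorithm in the next section uses the single-head property of its input, but does not preserve it.

## 4 Algorithm for definite Horn formulae

Throughout this section, $F$ is a single-head definite Horn formula.

### 4.1 Summary

Clauses are first divided into classes of equivalent bodies, which can be minimized separately. Within a class, large bodies are expensive. Each should occur in few clauses, just enough to derive a smaller equivalent set, which then takes over. Bérczi et al. [BBC+22] follow this plan on key Horn formulae. They route all bodies to a smallest one along an arborescence, and lose a logarithmic factor.

The loss is avoided here by two means. The first is to treat each size threshold $s$ separately, and to count the clauses needed to take every body to an equivalent set of size about $s$. The second is to let bodies share clauses. Single-headedness makes the cost of such sharing submodular.

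Each threshold then gives a connection problem, which **connect()** solves within a constant factor. Finally, **replace()** combines the solutions for geometrically increasing thresholds.

### 4.2 Classes

A *class* is a set $C=\mathrm{cl}_F(P)$, where $P$ is a body of $F$. A *key* of $C$ is any set $K$ with $\mathrm{cl}_F(K)=C$; it need not be minimal. Two sets of clauses are associated with $C$:

$$F_C=\{P\to x\in F\mid \mathrm{cl}_F(P)=C\},\qquad L_C=\{P\to x\in F\mid \mathrm{cl}_F(P)\subsetneq C\}.$$

**Definition 1.** A *replacement* for $C$ is a set $R$ of definite clauses, with keys of $C$ as bodies and with heads in $C$, such that $L_C\cup R\models F_C$. The least size of a replacement is $\mathrm{opt}_C$.

The following decomposition is standard [Mai80, GD86, BCM26].

**Lemma 4.** *The union of one replacement for each class is equivalent to $F$. Moreover, $\sum_C\mathrm{opt}_C\le\mathrm{opt}(F)$.*

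A class $C$ is fixed from now on. The least size of a key is $\kappa$. The clauses of $F_C$ are $P_i\to h_i$ for $i\in I$, and the elements of $I$ are called *terminals*. The formula $L_C$ is written $L$, and $\mathrm{cl}_L(S)$ is written $[S]$.

Forward chaining from $S\subseteq C$ only uses clauses of $L\cup F_C$. Consequently, $S$ is a key if and only if $[S]$ contains some $P_i$. If $S$ is not a key, then $\mathrm{cl}_F(S)=[S]$.

### 4.3 Moving between bodies

The clauses of $L$ are paid for by other classes. The variables of a set that have to be paid for here are those $L$ cannot derive from within the set.

**Definition 2.** The *boundary* $\partial W$ of $W\subseteq C$ is the set of variables $v\in W$ such that no clause of $L$ has head $v$ and body contained in $W$.

**Lemma 5.** *The following hold for all $S,W\subseteq C$.*

1. *$\partial[S]\subseteq S$.*
2. *If $K$ is a key, then $W\subseteq[(K\cap W)\cup\partial W]$.*
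3. *For each $v$, the indicator of $v\in\partial W$ is a submodular function of $W$.*

Two costs are defined, with $Z$ ranging over the subsets of $C$. The first is that of going from one body to another. The second is that of going between any two bodies of a nonempty group $T\subseteq I$.

$$d(i,j)=\min\{|Z| : P_j\subseteq[P_i\cup Z]\}$$

$$f(T)=\min\{|Z| : P_j\subseteq[P_i\cup Z]\text{ for all }i,j\in T\}$$

Given some disjoint sets of terminals, a *walk* moves at no cost within each set and at cost $d(i,j)$ along any arc $(i,j)$. Its length is its total cost.

**Lemma 6.** *The values of $d$ and $f$, and sets $Z$ attaining them, can be computed in polynomial time. They satisfy three conditions.*

- **(C1)** *$f(\{i\})=0$, and $d(i,j)\le f(T)$ whenever $i,j\in T$.*
- **(C2)** *$f(T\cup T')+f(T\cap T')\le f(T)+f(T')$ whenever $T\cap T'\ne\emptyset$.*
- **(C3)** *If a closed walk of length $w$ over disjoint sets $T_1,\dots,T_p$ visits each of them and stays in their union, then $f(\bigcup_aT_a)\le\sum_af(T_a)+w$.*

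The cost $d(i,j)$ is realized by the clauses $P_i\to Z$. Doing the same for a group would take $|T|\,f(T)$ clauses. The factor $|T|$ can be saved, possibly by using bodies from outside the group.

**Lemma 7.** *For every nonempty $T\subseteq I$, at most $f(T)$ clauses can be computed in polynomial time that, together with $L$, entail $P_i\to P_j$ for all $i,j\in T$. Their bodies are bodies of $F_C$ and their heads are in $C$.*

### 4.4 Small keys

For $s\ge\kappa$, let $\rho_s(i)$ be the least size of a set $Z\subseteq C$ such that $[P_i\cup Z]$ contains a key of size at most $s$. There may be exponentially many such keys, and finding any of them is hard. A single reasonably small key is however enough to approximate $\rho_s(i)$ for all $i$ and $s$.

**Lemma 8.** *Given a key $K^\circ$, a terminal $i$ and an integer $s\ge1$, a polynomial-time procedure either fails or returns a set $Z_i\subseteq C$ and a key $K_i\subseteq[P_i\cup Z_i]$ with $|K_i|\le2s+|K^\circ|$. If $s\ge\kappa$, it does not fail and $|Z_i|\le2\rho_s(i)$.*

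Reaching a small key is represented by a new node $*$, with $d(i,*)=|Z_i|$.

**Definition 3.** A *network* is a collection of groups $T\subseteq I$ and arcs $(i,y)\in I\times(I\cup\{*\})$ such that every terminal reaches $*$ by following arcs and moving within groups. Its cost is the sum of $f(T)$ over its groups and of $d(i,y)$ over its arcs.

The clauses with large bodies in any replacement pay for a network.

**Lemma 9.** *If $s\ge\kappa$ and a replacement has $\nu$ clauses with body larger than $s$, then a network of cost at most $3\nu$ exists.*

### 4.5 connect()

The procedure that finds a cheap network relies only on the costs being nonnegative integers that satisfy (C1)–(C3). It contracts cycles as in Edmonds' branching algorithm [Edm67], and grows dual values uniformly as in [GW95]. In addition, it bounds these values by the group costs.

Every terminal $i$ has an *age* $\ell_i$ and a *clock* $\pi(i)$, both initially zero. The *slack* of a nonempty set $Y\subseteq I$ is

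$$g(Y)=f(Y)-\sum_{i\in Y}\ell_i+\max_{i\in Y}\ell_i.$$

Slacks are kept nonnegative. A set of slack zero is *tight*. Singletons are tight. Since $g$ satisfies the inequality in (C2), the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $I$. They are called *blocks*, and walks are taken with respect to the current blocks.

The terminals are also partitioned into *clusters*. Each cluster has a *leader* among its members, and is either live or dead. A dead cluster has an *exit*, an arc that leaves it. Following the exits from a node means taking the exit of the current cluster as long as that cluster is dead. Initially, every terminal is a live cluster by itself.

---

network **connect**$(I,d,f)$

Run rounds $t=0,1,2,\dots$ until no cluster is live. Round $t$ has three steps.

1. While some live cluster $M$ has $x\in M$ and $y\in(I\cup\{*\})\setminus M$ with $20\,d(x,y)\le\pi(x)$:
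   - if the exits lead from $y$ to $M$, then $M$ absorbs the dead clusters on the way, including that of $y$, and keeps its leader;
   - otherwise, $M$ dies with exit $(x,y)$.
2. For each leader $e$ of a live cluster, in turn:
   - if the current block of $e$ contains a terminal $j$ of age $t+1$, unite the clusters of $e$ and $j$ under the leader $j$;
   - otherwise, set $\ell_e=t+1$.
3. Add one to the clock of every terminal in a live cluster.

Return the final blocks as the groups. For every cluster that died with leader $e$ and exit $(x,y)$, return the arc $(x,y)$ and the arcs of a shortest walk from $e$ to $x$.

---

The final age of $i$ is denoted by $\lambda_i$.

**Lemma 10.** *During the procedure, slacks are nonnegative and never increase, and following the exits always ends at $*$ or in a live cluster. In Step 1 of round $t$, every terminal $i$ has age $\min(\lambda_i,t)$, live leaders have age $t$, and no clock exceeds the age of the leader of its cluster. The number of rounds is at most $1+20\max_id(i,*)$.*

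A cluster may absorb many others at once, so its extent is not obviously bounded by its age. The constraint on the slacks provides the bound.

**Lemma 11.** *At any moment of Step 1 of round $t$, let $u$ belong to a live cluster with leader $e$. Then $e$ and $u$ lie on a closed walk of length at most $t/10$, and in a set of slack at most $t/10$.*

This lemma bounds the cost of the output in terms of the ages. It also allows bounding the ages in terms of the optimum.

**Lemma 12.** *If a network of cost $c^*$ exists, then $\sum_i\lambda_i\le83\,c^*$.*

**Theorem 3.** *If $d$ and $f$ are nonnegative integer costs that satisfy (C1)–(C3), **connect()** returns a network of cost at most 100 times the minimum. On the costs of Sections 4.3 and 4.4 it runs in time polynomial in $\|F\|$.*

### 4.6 replace()

A network for threshold $s$ translates into few clauses, but their bodies $P_i$ may be much larger than $s$. The clauses for threshold $2s$ remedy this. They derive a smaller key from each $P_i$, and that key can stand for $P_i$ in the clauses for threshold $s$.

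---

formula **replace**(class $C$, key $K^\circ$)

If $\emptyset$ is a key, return the unit clauses $h_i$ for $i\in I$. Otherwise, run the following steps for every $s_0\in\{1,\dots,|C|\}$. Discard the runs where Lemma 8 fails, and return the smallest result.

1. Let $s_q=2^qs_0$, and let $p$ be the least index with $s_p\ge|C|$. Set $K_i^p=P_i$ for all $i$.
2. For each $q$ with $0\le q<p$:
   - apply Lemma 8 with $s=s_q$ to every terminal, and call **connect()**;
   - let $R_q$ comprise the clauses of Lemma 7 for each returned group, and the clauses $P_i\to Z$ for each returned arc $(i,y)$, where $Z$ is the set that realizes $d(i,y)$;
   - for each $i$, follow the network from $i$ to an arc $(j,*)$, and let $K_i^q$ be the key $K_j$.
3. The result is
$$\{K_i^0\to h_i\mid i\in I\}\ \cup\ \bigcup_{q<p}\{K_i^{q+1}\to v\mid P_i\to v\in R_q\}.$$

---

When several terminals have the same body, one of them is fixed for each clause of $R_q$.

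**Theorem 4.** *Procedure **replace()** returns a replacement for $C$ in polynomial time. If $|K^\circ|\le\gamma\kappa$ with $\gamma\ge1$, its size is at most $(\gamma+4000\sqrt\gamma)\,\mathrm{opt}_C$.*

By Lemma 2, finding $K^\circ$ takes a single feedback vertex set computation.

## 5 Non-definite Horn formulae

Let $F$ now be a single-head Horn formula that may contain negative clauses. A set of variables $S$ is *consistent* if $F\cup S$ is satisfiable. Let $F^+$ comprise the clauses with a consistent body, which are all definite, and let $F^-$ comprise the others.

Inconsistent bodies need no network, since one negative clause disposes of each. Let $\mathcal Q$ be the family of the minimal sets among $\mathrm{cl}_{F^+}(P)$, where $P$ is a body of $F^-$. For $Q\in\mathcal Q$, let $\kappa(Q)$ be the least size of a set whose closure under $F^+$ is $Q$.

**Lemma 13.** *If $\mathrm{cl}_{F^+}(K_Q)=Q$ for each $Q\in\mathcal Q$, then $F$ is equivalent to $F^+\cup\{K_Q\to\bot\mid Q\in\mathcal Q\}$. Moreover, $\mathrm{opt}(F)\ge\mathrm{opt}(F^+)+\sum_{Q}\kappa(Q)$.*

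This completes the main result.

**Theorem 5.** *Suppose that feedback vertex set on directed graphs of $n$ vertices has a polynomial-time approximation algorithm of ratio $\alpha(n)$. Then a polynomial-time algorithm, given a single-head Horn formula $F$ and a set of variables $X$, returns a Horn formula $G$ that expresses forgetting $X$ from $F$ and satisfies*

$$\|G\|\le\bigl(\alpha(m)+4000\sqrt{\alpha(m)}\bigr)\,\mathrm{opt}(F,X),\qquad\text{where } m=m(F).$$

Theorem 2 is its converse. For unbounded ratios, each direction loses only a factor $1+o(1)$.

**Corollary 1.** *Forgetting from a single-head Horn formula can be done in polynomial time with an output within $O(\log m\log\log m)$ of the minimum size.*

Lower bounds transfer as well. Approximating feedback vertex set in directed graphs within any constant is NP-hard under the Unique Games Conjecture [Sve13]. A recent preprint states the same without the conjecture [Ope26]. By Theorem 2, either statement carries over to single-head minimization. No theorem of this article depends on them.

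## 6 Conclusions

The results complete the analysis of [Lib20] in three respects.

- New variables are not needed for hardness. Cycles alone make single-head minimization NP-complete, even when nothing is forgotten.
- Acyclicity is not needed for a guarantee on size. Every single-head formula has one, and it depends only on the largest strongly connected component. If the components have logarithmic size, exhaustive search finds smallest keys in polynomial time and the ratio is constant.
- Apart from lower-order terms, the guarantee can be improved exactly when the approximation of feedback vertex set can.

Some questions remain open. The algorithm does not cover the variant where the output has to be single-head and is compared with the smallest single-head formula; only hardness is proved for it. The constants are large and have not been optimized. Whether the term $O(\sqrt\alpha)$ can be reduced to a constant is also left open.

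## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** Variables are eliminated one at a time. If $x$ is the head of a clause $P\to x$, this clause is deleted and $x$ is replaced by $P$ in all bodies. Otherwise, the clauses containing $x$ are deleted.

The new clauses are entailed by the old ones. A model of the new formula extends to a model of the old one: in the first case $x$ takes the value of $\bigwedge P$, and in the second it is false. The new formula therefore expresses forgetting $x$.

The number of clauses does not grow and no head is duplicated. Every arc of the new graph is a path of the old one, so the components do not grow. ∎

**Proof of Lemma 2.** A variable that is not a head cannot be derived. On a cycle that avoids $K$, no variable can be the first to be derived, because its only clause requires its predecessor. Both conditions are therefore necessary.

Suppose they hold. Every variable outside $\mathrm{cl}_F(K)$ is then a head, and its body contains another variable outside $\mathrm{cl}_F(K)$. If such a variable existed, repeating this step would produce a cycle that avoids $K$. ∎

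**Proof of Theorem 1.** If $k\ge\|F\|$ the answer is yes. Otherwise, a Horn formula of size at most $k$ is guessed, single-head if required. Equivalence of Horn formulae is checked in polynomial time. This proves membership in NP.

Let $D$ be a directed graph without loops on vertices $V$, and let $\tau$ be the least size of a feedback vertex set. Let $N^-(v)$ be the set of predecessors of $v$. With new variables $z_j$, define

$$F_D=\{N^-(v)\to v\mid v\in V\},\qquad \mu=\|F_D\|+1,\qquad F=F_D\cup\{V\to z_j\mid1\le j\le\mu\}.$$

This formula is single-head. By Lemma 2, replacing the bodies $V$ by a smallest feedback vertex set preserves equivalence. The result is single-head and has size

$$\|F_D\|+\mu(\tau+1)=\mu(\tau+2)-1.\tag{1}$$

Conversely, let $G$ be equivalent to $F$. It can be assumed definite Horn. Since it derives $z_j$ from $V$, it contains a clause $S_j\to z_j$. Formula $F$ entails this clause, so it derives all of $V$ from $S_j$. No $z$ variable occurs in a body of $F$. By Lemma 2, $S_j\cap V$ is a feedback vertex set. If the smallest of these sets has size $\sigma$, then

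$$\|G\|\ge\mu(\sigma+1)\ge\mu(\tau+1).\tag{2}$$

In both variants, $\tau\le k$ therefore holds if and only if size $\mu(k+2)-1$ is achievable. ∎

**Proof of Theorem 2.** Vertices with loops belong to every solution and are removed first. Acyclic graphs are trivial. Let the graph have $n$ vertices and optimum $\tau\ge1$.

Apply the previous construction to $2n$ disjoint copies of the graph. The resulting formula has $m(F)\le n$. By (1) and (2), the output of the approximation algorithm yields a feedback vertex set of the copies of size at most $\beta(n)(2n\tau+2)$. Some copy contains at most $\beta(n)(\tau+1/n)\le(1+1/n)\beta(n)\tau$ of its vertices. ∎

**Proof of Lemma 3.** The clauses $a\to B$, $a\to C$, $B\to a$ and $C\to a$ are equivalent to $F_k$ and have size $6k+2$.

Every set that contains none of $\{a\}$, $B$ and $C$ is a model of $F_k$. In an equivalent single-head formula, every body therefore contains one of these three sets. It can be shrunk to that set, since each of the three entails all variables.

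The only clause with head $a$ then has body $B$ or $C$. By symmetry, let it be $C$. Forward chaining from $B$ has to derive all of $C$ before $a$, and can only use clauses of body $B$ until then. This takes $k$ clauses of size $k+1$. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 4.** All clauses of a replacement are entailed by $F$. Conversely, the union of the replacements entails each $F_C$ by induction on $|C|$, because $L_C$ is a union of sets $F_{C'}$ with $C'\subsetneq C$.

Let $G$ be a definite Horn formula equivalent to $F$ and of size $\mathrm{opt}(F)$. Let $G_C$ comprise its clauses whose body is a key of $C$. Their heads are in $C$, and the sets $G_C$ are disjoint. It suffices to prove $L_C\cup G_C\models F_C$.

Forward chaining in $G$ from a key of $C$ only uses clauses $S\to v$ with $S\subseteq C$. If such a clause is not in $G_C$, then $\mathrm{cl}_F(S)\subsetneq C$. The derivation of $v$ from $S$ in $F$ then only uses clauses of $L_C$, so $L_C\models S\to v$. ∎

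**Proof of Lemma 5.** Every variable of $[S]\setminus S$ is derived by a clause of $L$ with body in $[S]$. This proves the first claim.

For the second, order $C$ by forward chaining in $F$ from $K$. A variable $v\in W\setminus(K\cup\partial W)$ is the head of a clause of $L$ with body in $W$. This is the only clause of $F$ with head $v$, so its body precedes $v$. The claim follows by induction along the order.

For the third, if $v$ is not a head of $L$ the indicator is that of $v\in W$, which is modular. If $P\to v\in L$, it is the indicator of $v\in W$ minus that of $P\cup\{v\}\subseteq W$. The latter is supermodular. ∎

**Proof of Lemma 6.** Let $A_T=\bigcap_{i\in T}P_i$. The costs can be rewritten as

$$d(i,j)=\min_{P_i\cup P_j\subseteq W\subseteq C}|\partial W\setminus P_i|,\qquad f(T)=\min_{\bigcup_{i\in T}P_i\subseteq W\subseteq C}|\partial W\setminus A_T|.\tag{3}$$

Indeed, given $W$ in the second minimum, $Z=\partial W\setminus A_T$ is feasible for $f(T)$ by Lemma 5(2) with $K=P_i$. Given a feasible $Z$, the set $W=[P_i\cup Z]$ is the same for all $i\in T$. Lemma 5(1) gives $\partial W\subseteq P_i\cup Z$ for each of them, so $\partial W\setminus A_T\subseteq Z$. The same argument with a single $i$ applies to $d$. By Lemma 5(3), both minima in (3) are submodular minimizations.

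Condition (C1) is immediate from the definitions.

For (C3), let $Z$ be the union of the sets that attain the costs of the $T_a$ and of the arcs of the walk. Following the walk shows $P_j\subseteq[P_i\cup Z]$ for all $i,j\in\bigcup_aT_a$.

For (C2), let $W$ and $W'$ attain (3) for $T$ and $T'$, and write $A=A_T$ and $A'=A_{T'}$. The sets $W\cup W'$ and $W\cap W'$ are feasible for $T\cup T'$ and $T\cap T'$. Moreover, $A_{T\cup T'}=A\cap A'$ and $A_{T\cap T'}\supseteq A\cup A'$. It suffices to prove

$$|\partial(W\cup W')\setminus(A\cap A')|+|\partial(W\cap W')\setminus(A\cup A')|\le|\partial W\setminus A|+|\partial W'\setminus A'|.$$

This is checked for each variable $v$.

- If $v\in A\cap A'$, it is counted nowhere.
- If $v\notin A\cup A'$, Lemma 5(3) applies.
- If $v\in A\setminus A'$, then $v\in P_i\subseteq W'$ for any $i\in T\cap T'$. It can only be counted on the left when $v\in\partial(W\cup W')$. In that case $v\in\partial W'$, and it is counted on the right.

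The case $v\in A'\setminus A$ is symmetric. ∎

**Proof of Lemma 7.** Let $W$ attain (3) for $T$. It is a key, since it contains some $P_i$. Write $\mathrm{body}(v)$ for the body of the clause with head $v$. Define $E(v)=\{v\}$ for $v\in W$, and $E(v)=\bigcup_{u\in\mathrm{body}(v)}E(u)$ for $v\in C\setminus W$. This recursion follows forward chaining from $W$, so it is well defined and takes polynomial time.

A variable $v\in\partial W\setminus A_T$ is missing from some key, and is therefore the head of a clause of $L\cup F_C$. Let

$$S_v=\bigcup_{u\in\mathrm{body}(v)}E(u)\subseteq W.$$

Then $F\models S_v\to v$. If $S_v$ is not a key, $v\in[S_v]$ and nothing is produced. If it is, choose $j\in I$ with $P_j\subseteq[S_v]$ and produce $P_j\to v$. At most $f(T)$ clauses are produced. Together with $L$, they entail every $S_v\to v$.

Fix $i\in T$ and order $C$ by forward chaining in $F$ from $P_i$. Every variable outside $P_i$ comes after the body of its only clause. By induction along this order, $L$ and the produced clauses derive each $v\in W\setminus P_i$ from $P_i$.

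- If $v\notin\partial W$, its clause is in $L$, and its body is in $W$ and precedes $v$.
- If $v\in\partial W$, every element of $S_v$ starts a nontrivial path to $v$ whose intermediate vertices are outside $W$. Neither these vertices nor $v$ are in $P_i$. All of $S_v$ therefore precedes $v$, and $S_v\to v$ applies.

Since $P_j\subseteq W$ for all $j\in T$, the claim follows. ∎

**Proof of Lemma 8.** For each $r\in\{0,\dots,|C|\}$ and $j\in I$, minimize

$$\frac{|\partial W\setminus P_i|}{2r+1}+\frac{|\partial U|}{2s+1}\qquad\text{subject to } P_j\subseteq U\subseteq W\subseteq C\text{ and }P_i\subseteq W.$$

By Lemma 5(3), this is a submodular minimization on two disjoint copies of $C$, with constraints of the allowed forms. Take the least $r$ for which some $j$ gives a value below one, and fail if there is none. The minimizing pair satisfies $|\partial W\setminus P_i|\le2r$ and $|\partial U|\le2s$. Return

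$$Z_i=\partial W\setminus P_i,\qquad K_i=(K^\circ\cap U)\cup\partial U.$$

Lemma 5(2) with the key $K^\circ$ gives $P_j\subseteq U\subseteq[K_i]$, so $K_i$ is a key. With the key $P_i$, it gives $K_i\subseteq W\subseteq[P_i\cup Z_i]$. The bound on $|K_i|$ holds by construction.

If $s\ge\kappa$, let $Z$ attain $\rho_s(i)$, and let $K\subseteq[P_i\cup Z]$ be a key of size at most $s$. The pair $U=[K]$, $W=[P_i\cup Z]$ is feasible for some $j$. By Lemma 5(1), its value for $r=\rho_s(i)$ is at most $r/(2r+1)+s/(2s+1)<1$. The procedure therefore succeeds with $r\le\rho_s(i)$. ∎

**Proof of Lemma 9.** Let $R$ be the replacement. Assign each clause $S\to v\in R$ with $|S|>s$ to one terminal $i$ such that $P_i\subseteq[S]$. Let $H(T)$ be the set of heads of the clauses assigned to the terminals of $T$.

Call $T$ *coherent* if $P_j\subseteq[P_i\cup H(T)]$ for all $i,j\in T$. Singletons are coherent, and so is the union of two intersecting coherent sets. The maximal coherent sets therefore partition $I$. They are the groups of the network. They satisfy $f(T)\le|H(T)|$ and $\sum_T|H(T)|\le\nu$.

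Fix a group $T$ and $i\in T$, and let $W=[P_i\cup H(T)]$. This set contains either a key of size at most $s$ or a body $P_j$ with $j\notin T$. If $W=C$, the first holds because $s\ge\kappa$. Otherwise, $W$ is a model of $L$ that contains a key and is not $C$, so it falsifies $F_C$. It therefore falsifies some clause $S\to v$ of $R$. If $|S|\le s$, then $S$ is the required key. If not, the clause is assigned to some $j$ with $P_j\subseteq[S]\subseteq W$, and $j\notin T$ because $v\notin W$.

In the first case, the group is given the arc $(i,*)$, of cost at most $2\rho_s(i)\le2|H(T)|$. In the second it is given the arc $(i,j)$, of cost at most $|H(T)|$.

These arcs form no cycle among the groups, because the union of the groups on a cycle would be coherent. Every terminal therefore reaches $*$. The total cost is at most $3\nu$. ∎

**Proof of Lemma 10.** Initially $g=f\ge0$. Raising $\ell_e$ from $t$ to $t+1$ lowers $g(Y)$ by one if $Y$ contains both $e$ and a terminal already of age $t+1$. It leaves the other slacks unchanged. The age is only raised when no such $Y$ is tight. Slacks therefore remain nonnegative, tight sets remain tight, and blocks only merge.

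A cluster only dies when its exit does not lead back to it. Absorptions and unions produce live clusters. The exits therefore never form a cycle.

A terminal of age $t+1$ in Step 2 is a live leader that was raised earlier in that step. After the step, all live leaders have age $t+1$. A terminal that stops being a live leader never becomes one again, and its age is final. Clocks only advance in live clusters, once per round. This proves the claims on ages and clocks.

A live leader $e$ has always been in a live cluster, so its clock in Step 1 of round $t$ is $t$. Its cluster cannot survive that step if $t\ge20\,d(e,*)$. ∎

**Proof of Lemma 11.** The proof is by induction on the moment considered. Since blocks only merge, earlier walks remain available. Let $M$ be the cluster and $B_0$ the current block of $e$.

*Pieces.* Take $M$ apart by undoing the operations that formed it. Every non-singleton cluster with leader in $B_0$ is replaced by the clusters it was last formed from, and this is repeated as long as possible. The remaining sets are the *pieces*. Each is either a singleton contained in $B_0$, called a *seed*, or a former cluster with leader outside $B_0$.

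The two leaders in a union of Step 2 share a block, and an absorbing cluster keeps its leader. A piece $N$ that is not a seed was therefore absorbed while dead, in some round $t_N$. Let $r_N$ be its leader and $a_N$ the age of $r_N$, which is also the round when $N$ died. For a seed $N$, let $r_N$ be its element and $a_N=t_N=0$. In both cases, every $x\in N$ has two properties.

- It lies on a closed walk through $r_N$ of length at most $a_N/10$. If $N$ is not a seed, this is the induction hypothesis just before $N$ died.
- Its clock in Step 1 of any round $t'\ge t_N$ is at most $a_N+t'-t_N$.

*Two sequences of pieces.* Let $N$ be a piece that is not a seed. Its absorption closed a cycle of clusters, formed by the arc selected in Step 1 and by exits. Every arc $(x,y)$ of this cycle satisfied $20\,d(x,y)\le\pi(x)$ at that time. Every cluster of the cycle is a union of pieces.

The *predecessor* of $N$ is the piece containing the tail of the arc of this cycle that enters $N$. The *successor* of $N$ is the piece containing the head of its exit. The predecessor is a seed, or was absorbed by an earlier operation, or comes before $N$ on the same cycle. The successor is a seed, or was absorbed by an earlier operation, or comes after $N$ on the same cycle. Repeatedly taking predecessors therefore ends at a seed, and so does taking successors.

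If $u$ is in a seed, then $u\in B_0$ and both claims are trivial. Otherwise, there is an outward sequence of pieces from a seed to the piece of $u$, and a return sequence from that piece to a seed.

Let $N'$ and $N$ be consecutive in either sequence. By the bound on the clocks, the arc from $N'$ to $N$ costs at most $(a_{N'}+\Delta)/20$. Here $\Delta=t_N-t_{N'}\ge0$ in the outward sequence and $\Delta=0$ in the return sequence. Adding the walks between the ends of this arc and the two leaders gives a walk from $r_{N'}$ to $r_N$, called a *hop*, of length at most

$$(3a_{N'}+2a_N+\Delta)/20.$$

The values $\Delta$ add up to at most $t$.

*The closed walk.* Let $b(B)$ be the largest age in $B$ for each block $B\ne B_0$, and let $b(B_0)=0$. Then $a_N\le b(B)$ when $r_N\in B$.

Regard each sequence of hops as a walk among the blocks of the leaders, and erase its loops. This leaves two simple paths of hops: one from $B_0$ to the block of the leader $r$ of the piece of $u$, and one back. Join them through the closed walk that contains $r$ and $u$. The result is a closed walk through $e$ and $u$. Let $w$ be its length.

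An intermediate block of a path contributes at most $5b(B)$ to the resulting bound on $20w$, hence at most $10b(B)$ over the two paths. The block of $r$ contributes at most $(2+2+3)b(B)$. Let $Y$ be the union of all blocks the closed walk visits, and let $b=\sum_{B\subseteq Y}b(B)$. Then

$$20w\le t+10b.$$

All blocks are tight, and the largest age in $Y$ is that of $e\in B_0$. Condition (C3) therefore gives

$$0\le g(Y)\le w-b.$$

Hence $b\le w$, so $20w\le t+10w$. This proves $w\le t/10$ and $g(Y)\le t/10$. ∎

**Proof of Lemma 12.** For $0\le t<\lambda_e$, terminal $e$ leads a live cluster $M_t(e)$ at the end of Step 1 of round $t$. For a fixed $t$ these clusters are disjoint. Clocks in live clusters advance once per round, so Step 1 ensures the following.

$$\text{If }x\in M_t(e)\text{ and }t+20\,d(x,y)\le t'<\lambda_e,\text{ then }y\in M_{t'}(e).\tag{4}$$

*Witnesses.* The groups and arcs of the given network are called *items*. A group $T$ has *source* $T$ and *span* $T$. An arc $(x,y)$ has source $\{x\}$ and span $\{x,y\}$. By (C1), an item of cost $c$ and source $T$ satisfies $f(T)\le c$, and $d(x,y)\le c$ for every $x$ in its source and $y$ in its span.

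Consider a pair $(e,t)$ with $t<\lambda_e$. Since $e$ reaches $*$ in the network, some item has a source that meets $M_t(e)$ and a span not contained in $M_t(e)$. Fix one such item as the *witness* of the pair. Its cost $c$ is at least one, by (4) with $t'=t$. The pair is *early* if $\lambda_e>t+40c$, and *late* otherwise.

*Early pairs.* An item of cost $c$ witnesses at most $20c$ early pairs. To see this, let $(e,t)$ be one of them with the least $t$. By (4), the span is contained in $M_{t+20c}(e)$. Clusters never split, so the item witnesses no pair from that round on.

Every early pair $(e',t')$ with this witness therefore has $t\le t'<t+20c$. Both $\lambda_e$ and $\lambda_{e'}$ exceed $t'+20c$. By (4), the span is contained in both $M_{t'+20c}(e)$ and $M_{t'+20c}(e')$. Hence $e'=e$, which leaves at most $20c$ pairs.

If $\lambda_e>0$, the pair $(e,\lambda_e-1)$ is late. Let $t_e$ be the first round for which $(e,t_e)$ is late. All earlier pairs of $e$ are early, so

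$$\sum_{e:\lambda_e>0}t_e\le20\,c^*.\tag{5}$$

*Late pairs.* Fix an item of cost $c$ and source $T$. Let $A$ be the set of terminals $e$ such that this item is the witness of $(e,t_e)$, and suppose $A\neq\emptyset$. Write $g_t$ for the slack under the ages $\min(\lambda_i,t)$. It is nonnegative by Lemma 10. By Lemma 11, each $e\in A$ belongs to a set $Y_e$ that meets $T$ and satisfies $g_{t_e}(Y_e)\le t_e/10$.

Start from $Y=T$, and add the sets $Y_e$ to $Y$ in nondecreasing order of $t_e$. By (C2) and $g_{t_e}(Y\cap Y_e)\ge0$, each addition satisfies

$$f(Y\cup Y_e)-f(Y)\le f(Y_e)-f(Y\cap Y_e)\le\frac{t_e}{10}+\sum_{i\in Y_e\setminus Y}\min(\lambda_i,t_e).$$

A terminal $e\in A$ enters $Y$ no later than $Y_e$ does, so it contributes at most $t_e$ to these sums. Let $\theta=\max_{e\in A}\lambda_e$, which exceeds every $t_e$ with $e\in A$. The final set $Y$ satisfies

$$f(Y)\le c+1.1\sum_{e\in A}t_e+\sum_{i\in Y\setminus A}\min(\lambda_i,\theta).$$

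On the other hand, $g_\theta(Y)\ge0$ means

$$f(Y)\ge\sum_{e\in A}\lambda_e+\sum_{i\in Y\setminus A}\min(\lambda_i,\theta)-\theta.$$

Lateness gives $\theta\le40c+\sum_{e\in A}t_e$. Together, the three inequalities yield

$$\sum_{e\in A}\lambda_e\le41c+2.1\sum_{e\in A}t_e.$$

The sets $A$ partition the terminals of positive final age. Summing over the items and using (5) gives $\sum_e\lambda_e\le41c^*+42c^*$. ∎

**Proof of Theorem 3.** The returned groups and arcs have the following property at every moment of the run. Every terminal reaches $*$ if the exits lead from it to $*$. Otherwise, it reaches the leader of the live cluster the exits lead to.

This holds initially, and absorptions do not affect it. When a cluster dies, its leader reaches the head of its exit by returned arcs and groups. In a union of Step 2, the two leaders lie in the same final block. At the end no cluster is live, so the output is a network.

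The blocks are tight, so their total cost is at most $\sum_i\lambda_i$. If a cluster dies with leader $e$, its exit costs at most $\lambda_e/20$ by Lemma 10. The walk to the exit costs at most $\lambda_e/10$ by Lemma 11. Each terminal leads a dying cluster at most once. By Lemma 12, the total cost is at most $1.15\sum_i\lambda_i\le100c^*$, where $c^*$ is the minimum.

Since $d(i,*)\le|C|$, the number of rounds is polynomial. Every iteration of Step 1 reduces either the number of clusters or the number of live clusters. Two terminals share a block exactly when the minimum of $g$ over the sets containing both is zero. This is a submodular minimization, and $f$ is evaluated by Lemma 6. ∎

**Proof of Theorem 4.** The variables $h_i$ are distinct and are not heads of $L$. Since $h_i\notin P_i$, every replacement has a clause with head $h_i$, and its body is a key. Hence

$$\mathrm{opt}_C\ge|I|(\kappa+1).\tag{6}$$

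If $\kappa=0$, the unit clauses form a replacement that meets this bound. Assume $\kappa\ge1$. The running time is polynomial by Lemmas 6–8 and Theorem 3.

*Correctness.* Let $R$ be the result of a run that does not fail. Its bodies are keys and its heads are in $C$. For $q<p$, following the network shows $L\cup R_q\models P_i\to K_i^q$.

By downward induction on $q$, it holds that $L\cup R\models P_i\to K_i^q$ for all $i$. This is trivial for $q=p$. If it holds for $q+1$, the clauses $K_i^{q+1}\to v$ of $R$ give $L\cup R\models R_q$, so it holds for $q$. The case $q=0$ and the clauses $K_i^0\to h_i$ give $L\cup R\models F_C$.

*Size.* Let $k=|K^\circ|$. The claimed bound increases with $\gamma$, so $\gamma=k/\kappa$ can be assumed. Consider the run with $s_0=\lceil\kappa\sqrt\gamma\rceil$. Since $\kappa\le s_0\le k\le|C|$, this run is performed and does not fail. Its keys satisfy $|K_i^q|\le2s_q+k$ for all $q\le p$.

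Let $\nu_q$ be the number of clauses with body larger than $s_q$ in a fixed smallest replacement. The thresholds below the size of a body add up to less than twice that size. Therefore

$$\sum_qs_q\nu_q\le2\,\mathrm{opt}_C.$$

By Lemma 9, Theorem 3 and Lemma 7, $R_q$ has at most $300\nu_q$ clauses. Each becomes a clause of size at most $4s_q+k+1$. Since $k+1\le2\gamma\kappa\le2\sqrt\gamma\,s_q$, the total size of these clauses is at most

$$300(4+2\sqrt\gamma)\sum_qs_q\nu_q\le(2400+1200\sqrt\gamma)\,\mathrm{opt}_C.$$

Each clause $K_i^0\to h_i$ has size at most

$$2s_0+k+1\le(\gamma+2\sqrt\gamma)\kappa+3\le(\gamma+2\sqrt\gamma)(\kappa+1).$$

By (6), these clauses have total size at most $(\gamma+2\sqrt\gamma)\,\mathrm{opt}_C$. The overall ratio is at most $\gamma+1202\sqrt\gamma+2400\le\gamma+4000\sqrt\gamma$. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 13.** A set $S$ is inconsistent if and only if $\mathrm{cl}_{F^+}(S)$ contains a member of $\mathcal Q$. If it does, $S$ entails an inconsistent body. If $S$ is inconsistent, $\mathrm{cl}_{F^+}(S)$ is a model of $F^+$ but not of $F$. It therefore contains a body of $F^-$ and the closure of that body.

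The clauses $K_Q\to\bot$ are thus entailed by $F$. Together with $F^+$ they contradict every body of $F^-$, so they entail $F^-$. This proves the equivalence.

Let $G$ be a Horn formula equivalent to $F$ and of size $\mathrm{opt}(F)$. Divide it into $G^+$ and $G^-$ in the same way as $F$. In both formulae, forward chaining from a consistent set yields exactly the variables that the set entails, and only uses clauses with consistent bodies. Hence $G^+$ is equivalent to $F^+$, and $\|G^+\|\ge\mathrm{opt}(F^+)$.

Each $Q\in\mathcal Q$ is a model of $G^+$ but not of $G$. It therefore contains the body $S$ of a clause of $G^-$. The set $\mathrm{cl}_{F^+}(S)$ is contained in $Q$ and contains a member of $\mathcal Q$. By minimality, it equals $Q$. This clause has size at least $\kappa(Q)$, and different sets $Q$ give different clauses. ∎

**Proof of Theorem 5.** By Lemma 1, it suffices to treat $X=\emptyset$.

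Let $C$ be a class of $F^+$ or a member of $\mathcal Q$. Apply Lemma 2 to the clauses of $F^+$ whose body is contained in $C$. A set has closure $C$ exactly when it is a subset of $C$, contains the variables of $C$ that are not heads of these clauses, and meets all cycles of their graph. The variables that are not heads lie on no cycle, and the components of the graph have at most $m$ vertices. Running the approximation algorithm on each component therefore gives a set with closure $C$ whose size is at most $\alpha(m)$ times the minimum.

Use these sets as the keys $K^\circ$ in **replace()** for the classes of $F^+$, and as the sets $K_Q$ of Lemma 13. Let $G$ comprise the resulting replacements and the clauses $K_Q\to\bot$. It is equivalent to $F$ by Lemmas 4 and 13. By Theorem 4,

$$\|G\|\le\bigl(\alpha(m)+4000\sqrt{\alpha(m)}\bigr)\sum_C\mathrm{opt}_C+\alpha(m)\sum_{Q}\kappa(Q),$$

where $C$ ranges over the classes of $F^+$. By Lemmas 4 and 13, the two sums add up to at most $\mathrm{opt}(F)$.

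There is at most one class or member of $\mathcal Q$ for each clause of $F$, so the total time is polynomial. ∎

Corollary 1 is Theorem 5 applied to the algorithm of [Sey95, ENSS98].
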